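\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Superpolynomial statistical query and low-degree lower bounds for sparse precision matrices without eigenvalue conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for fast estimators of sparse precision matrices, including the quasi-Bayesian method of \cite{zyg}, rely on eigenvalue bounds or related structural conditions. Exhaustive search does not. It recovers a Gaussian graphical model with $p$ nodes and maximum degree $d$ from $O(d\log p)$ observations whenever the nonzero partial correlations are bounded away from zero. It has been open whether an efficient algorithm can do so with $\mathrm{poly}(d,\log p)$ observations. We give a negative answer in two standard restricted models of computation. For every $A\ge1$ there is $\gamma>0$ such that, for all large $d$ and a suitable $p\le e^d$, statistical query algorithms with tolerance $d^{-A}$ need more than $p^{d^\gamma}$ queries, and polynomials of degree $d^\gamma\log p$ in $d^A$ observations cannot detect whether a given node has neighbors. The hard matrices have unknown diagonal, nonzero partial correlations of magnitude at least $1/15$, and condition number at most $p$. Yet one draw from that node's quasi-posterior finds its neighbors from $O(d\log p)$ observations. The same lower bounds hold for prediction in sparse linear regression with a known Gaussian design covariance. The main tool is a construction of very many sparse linear combinations whose pairwise correlations are below any prescribed inverse power of the sparsity.
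\end{abstract}

{\bf Keywords:} Gaussian graphical models, pseudo-likelihood, sparse regression, computational lower bounds.

\section{Introduction}

The zeros of a Gaussian precision matrix $\Omega=(\omega_{ij})$ encode conditional independence. Given $n$ independent observations from $\mathcal N(0,\Omega^{-1})$ in $\R^p$, one wishes to find the graph of nonzero off-diagonal entries when $n$ is much smaller than $p$. The natural parameter space, which we denote by $\mathcal G(p,d,\kappa)$, consists of the positive definite matrices whose graph has maximum degree at most $d$ and whose edges satisfy
\[
|\omega_{ij}|\ge\kappa\sqrt{\omega_{ii}\omega_{jj}}.
\]
It is invariant under changes of units and does not restrict the eigenvalues.

The familiar frequentist methods include neighborhood selection \citep{mb}, the graphical Lasso \citep{fht} and CLIME \citep{cll}. They run in polynomial time, but their guarantees involve eigenvalue, incoherence or norm conditions. Bayesian methods with continuous shrinkage priors \citep{wang,lcb} are also designed to avoid a search over graphs. \cite{zyg} combined such priors with the nodewise pseudo-likelihood of \cite{atchade}. They obtained a fast sampler and proved contraction rates, again assuming that the eigenvalues of $\Omega$ are bounded above and below.

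These conditions are not statistically necessary for graph recovery. \cite{mvl} showed that $O(d\kappa^{-2}\log p)$ observations suffice on all of $\mathcal G(p,d,\kappa)$, using a search that takes time $p^{O(d)}$. \cite{kkmm} obtained polynomial time without eigenvalue conditions for attractive and walk-summable models. The general case remained open: is there a polynomial-time method that needs only $\mathrm{poly}(d,1/\kappa,\log p)$ observations? The analogous question for $d$-sparse linear regression with a general Gaussian design has also been open.

The known negative results are of three kinds. Some concern regression algorithms that must return a sparse vector \citep{zwj,gvv}. Some concern a specific family of methods, such as the preconditioned Lasso \citep{kkmr21}. The rest give evidence against general algorithms, but only for sample sizes below about $d^2$ \citep{bb,bdt,kkmr24}. All are compatible with an efficient method that recovers the graph from, say, $d^3\log p$ observations.

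In this paper we show that no polynomial is enough for statistical query algorithms or for low-degree polynomial tests. The result holds for graph recovery with $\kappa=1/15$ and unknown diagonal. It also holds for regression with signal-to-noise ratio one, a known design covariance, and no restriction on the form of the predictor. To our knowledge these are the first superpolynomial gaps for either problem in these models. The bounds are unconditional within the two models, and they are not lower bounds against all algorithms. We also show that the quasi-posterior of \cite{zyg} contracts at its usual rate for the relevant column of our hard matrices. Its accuracy there survives the loss of the eigenvalue condition, but efficient statistical query algorithms cannot match it.

Section 2 describes the closest work, the models of computation and the construction. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

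\section{Methodology}

\subsection{Related Work on Ill-Conditioned Models}

Three papers are closest to ours. The first is \cite{zyg}, whose quasi-posterior is a product of $p$ regression posteriors. Write an observation as $(x,y)\in\R^{p-1}\times\R$. If $\omega_{pp}=1$, then
\begin{equation}\label{reg}
y=\theta^Tx+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma),\quad \varepsilon\sim\mathcal N(0,1),
\end{equation}
with $\varepsilon$ independent of $x$ and $\theta=-\Omega_{-p,p}$. For data $(\mathbf X,\mathbf y)$, the factor belonging to node $p$ is
\begin{equation}\label{qp}
\Pi(d\theta\mid\mathbf X,\mathbf y)\propto\exp\{-\norm{\mathbf y-\mathbf X\theta}^2/2\}\prod_i\pi(\theta_i)\,d\theta .
\end{equation}
Following \cite{sl}, the prior density is required to be concentrated near zero and to have heavy tails. We use these two conditions in the form
\begin{equation}\label{prior}
\int_{|t|>p^{-3}}\pi(t)\,dt\le p^{-2},\qquad \inf_{|t|\le3}\pi(t)\ge p^{-c_0},
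\end{equation}
for a constant $c_0>0$. The horseshoe prior with global scale $p^{-6}$ is an example.

The second is \cite{kkmr23}, who proposed to handle a bad design by running the Lasso on an enlarged dictionary of features. They related the size of such dictionaries to a packing problem: how many $d$-sparse combinations $\theta^Tx$ can have pairwise correlations at most $\alpha$? For independent coordinates, two combinations that share one of their $d$ equally weighted variables already have correlation $1/d$. The question is whether dependence among the coordinates allows superpolynomially many combinations when $\alpha$ is far smaller than this.

The third is \cite{kkmr24}, who proved low-degree lower bounds for both of our problems at sample sizes below about $d^2$, using a negatively spiked covariance. Our examples are of a different kind. They come from a solution of the packing problem.

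\subsection{Two Models of Computation}

A \emph{statistical query} (SQ) algorithm with tolerance $\delta$ \citep{kearns} adaptively submits measurable functions $\phi:\R^p\to[-1,1]$. An oracle answers each with a number within $\delta$ of $\E\phi$. The algorithm may be randomized, may compute without limit between queries, and must succeed for every valid oracle. A sample of size $n$ corresponds to $\delta$ of order $n^{-1/2}$. The choice $\delta=1/n$ also covers the oracle $\mathrm{VSTAT}(n)$ of \cite{fgrvx}.

For the \emph{low-degree} model \citep{hopkins,kwb}, let $\E_0,\E_1,\dots,\E_N$ denote expectations for $n$ independent observations from a null distribution and from $N$ alternatives. Put
\[
\Adv(n,D)=\sup_f\frac{|N^{-1}\sum_{t=1}^N\E_tf-\E_0f|}{\sqrt{\Var_0f}},
\]
where $f$ ranges over nonconstant polynomials of degree at most $D$ in the $np$ data entries. If this tends to zero, no such polynomial separates the null from the alternatives. Degrees of order $\log p$ are commonly used as a proxy for polynomial time.

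\subsection{Nearly Orthogonal Vectors with Sparse Representations}\label{sec:con}

Throughout, $\norm\cdot$ is the Euclidean or Hilbert norm of a vector and the spectral norm of a matrix. Fix integers $\ell\ge100$ and $r\ge1000$, and set
\begin{equation}\label{par}
\begin{gathered}
L=\ell r,\qquad q=2^L,\qquad h=2^{4\ell},\qquad b=h^{10},\qquad M=Lb,\\
j=M/h,\qquad a=h^{2L},\qquad R=rb=M/\ell,\qquad k=\binom{M+R}{R}.
\end{gathered}
\end{equation}
Divide $c\in\{\pm1\}^M$ into $L$ blocks $c^{(1)},\dots,c^{(L)}$ of length $b$, and define the unit vector
\[
\tau(c)=b^{-L/2}\,c^{(1)}\otimes\cdots\otimes c^{(L)}\in\R^{b^L}.
\]

Let $B_1,\dots,B_g$ be sign matrices of size $a\times b^L$ such that, for a uniform index $\sigma$, the entries of $B_\sigma$ are uniform and four-wise independent. We can take $g=(ab^L)^4$. Indeed, index the entries by the field with $ab^L$ elements, which is a power of two. Let $\sigma$ run over the polynomials of degree at most three, and read one bit of each value.

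Let $\nu_i=\binom{M+i-1}{i}$ be the dimension of the space of homogeneous polynomials, or forms, of degree $i$ in $M$ variables. Put $\nu=\nu_j$ and $T=ga\nu$. An \emph{array} $H\in\{\pm1\}^T$ is a list of sign matrices $H_1,\dots,H_g$ of size $a\times\nu$. For $\tau\in\R^{b^L}$ define
\begin{equation}\label{defu}
v_\tau(H)=T^{-1/2}\big(H_\sigma^TB_\sigma\tau\big)_{\sigma\le g}\in\R^{g\nu},
\qquad
u(H)=\big(c\mapsto v_{\tau(c)}(H)^{\otimes b}\big).
\end{equation}
We regard $u(H)$ as an element of the Hilbert space of tensor-valued functions on $\{\pm1\}^M$, with the uniform probability measure.

These vectors have two properties. First, a very large number of them have pairwise inner products of order at most $e^{-M/1000}$. This comes from the high degree $L$ of $\tau(c)$ as a function of $c$.

Second, each $u(H)$ is a sum of $k$ vectors from a much smaller fixed list. To see why, read the rows of $H_\sigma$ as coefficient vectors of forms of degree $j$. A commutator identity recovers $v_{\tau(c)}(H)$ linearly from a short summary of $H$, and the summary has degree only $r=L/\ell$ in $c$. The tensor power in \eqref{defu} can then be interpolated from $k$ summaries, where $\log k\le M\log(3\ell+3)/\ell$. For large $\ell$, the inner products are therefore a large negative power of $k$.

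Answering a query by interpolation from precomputed tables is a familiar idea in private information retrieval \citep{bim}, and the matrices $B_\sigma$ are the sketches of \cite{ams}. The step we have not seen elsewhere is the reduction of the degree from $L$ to $r$.

\section{Lower Bound Results}

We begin with the geometric statement from which the lower bounds follow.

\begin{theorem}\label{thm:geo}
Let $\ell\ge100$ and $r\ge1000$ be integers, and define $M,q,k$ by \eqref{par}. There are an integer $P$ with $M^4\le\log P\le k/100$, vectors $w_1,\dots,w_P\in\R^P$ of norm at most $P$, and $N\ge P^{100q}$ subsets $S_1,\dots,S_N$ of $\{1,\dots,P\}$ of size $k$, such that the sums $u_t=\sum_{i\in S_t}w_i$ satisfy
\[
0.9\le\norm{u_t}^2\le1.11,\qquad |\ip{u_t}{u_{t'}}|\le4e^{-M/1000}\quad(t\ne t').
\]
\end{theorem}

The last bound is at most $4k^{-\ell/\{1000\log(3\ell+3)\}}$. Below we fix $\ell$ and let $r$ grow, so that $q$ is at least a fixed power of $k$. Fixing $r$ and letting $\ell$ grow gives inner products $k^{-c\log\log k/\log\log\log k}$ for some $c>0$, still with $\log N/\log P\to\infty$.

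We first apply Theorem \ref{thm:geo} to a single regression. In the next two theorems the algorithm may know the entire list of candidate distributions, and $t$ is uniform on $\{1,\dots,N\}$.

\begin{theorem}\label{thm:reg}
For every $A\ge1$ there is $\gamma>0$ such that the following holds for all sufficiently large $d$. There are $p$ with $d^{5A}\le p\le e^d$, a positive definite matrix $\Sigma$ of order $p-1$, and $d$-sparse vectors $\theta_1,\dots,\theta_N$ with $\theta_t^T\Sigma\theta_t=1$, for which model \eqref{reg} with $\theta=\theta_t$ has these properties.
\begin{itemize}
\item[(a)] For every SQ algorithm with tolerance $d^{-A}$ and at most $p^{d^\gamma}$ queries, there are valid oracles under which it returns a function $f$ with $\E\{f(x)-\theta_t^Tx\}^2\le1/3$ with probability at most $1/p$.
\item[(b)] Against the null under which $y\sim\mathcal N(0,2)$ is independent of $x$, we have $\Adv(n,D)\le1/d$ for all $n\le d^A$ and $D\le d^\gamma\log p$.
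\end{itemize}
\end{theorem}

The zero predictor has error one, while best subset selection reaches any fixed error with $O(d\log p)$ observations. The supports in Theorem \ref{thm:reg} are highly structured, which is consistent with the efficient algorithm of \cite{cms} for random supports. The same examples limit the dictionary approach, even when nonlinear features are allowed.

\begin{corollary}\label{cor:dict}
In the examples constructed for Theorem \ref{thm:reg}, let $f_1,f_2,\dots$ be at most $p^{d^\gamma}$ functions with $\E f_i(x)^2\le1$. For all but a fraction $1/p$ of the indices $t$,
\[
\E\Big\{\sum_i\beta_if_i(x)-\theta_t^Tx\Big\}^2\le\frac14\quad\text{implies}\quad\sum_i|\beta_i|\ge\frac{d^A}{2}.
\]
\end{corollary}

We now turn to precision matrices. Here the design must itself be a sparse graphical model with strong edges. We achieve this by computing the vectors $w_i$ with a noisy linear circuit, all of whose wires are observed.

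\begin{theorem}\label{thm:ggm}
For every $A\ge1$ there is $\gamma>0$ such that the following holds for all sufficiently large $d$. There are $p$ with $d^{5A}\le p\le e^d$ and matrices $\Omega_0,\dots,\Omega_N\in\mathcal G(p,d,1/15)$, each with condition number at most $p$. Node $p$ is isolated under $\Omega_0$. Under $\Omega_t$, $t\ge1$, it has $\omega_{pp}=1$ and a nonempty neighborhood $S_t$. Moreover:
\begin{itemize}
\item[(a)] For every SQ algorithm with tolerance $d^{-A}$ and at most $p^{d^\gamma}$ queries, there are valid oracles under which it returns $S_t$ with probability at most $1/p$.
\item[(b)] Against the null $\Omega_0$, we have $\Adv(n,D)\le1/d$ for all $n\le d^A$ and $D\le d^\gamma\log p$.
\end{itemize}
\end{theorem}

Since $\log p\le d$ and $\kappa$ is fixed, any given polynomial in $d$, $1/\kappa$ and $\log p$ is at most $d^A$ for some $A$ and all large $d$. Hence no SQ algorithm recovers the graphs in $\mathcal G(p,d,\kappa)$ with $\mathrm{poly}(p)$ queries of tolerance $1/\mathrm{poly}(d,1/\kappa,\log p)$. The quasi-posterior behaves very differently on these matrices.

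\begin{theorem}\label{thm:qp}
Consider the examples constructed for Theorem \ref{thm:ggm} and a prior satisfying \eqref{prior}. Put $\theta_t^*=-(\Omega_t)_{-p,p}$. There is $C$, depending only on $c_0$, such that the quasi-posterior \eqref{qp} satisfies
\[
\E_t\,\Pi\Big(\norm{\theta-\theta_t^*}>C\sqrt{d\log p/n}\ \Big|\ \mathbf X,\mathbf y\Big)\longrightarrow0\qquad(d\to\infty),
\]
uniformly in $t\ge1$ and $Cd\log p\le n\le p$. If also $n\ge5C^2d\log p$, the coordinates of a single draw that exceed $0.45$ form the set $S_t$ with probability tending to one.
\end{theorem}

Consequently, a polynomial-time sampler for \eqref{qp} with small total variation error on these designs would recover $S_t$ from $O(d\log p)$ observations. Efficient SQ algorithms fail at this task even with an arbitrarily large polynomial increase in precision.

\section{Conclusion and Future Work}

Without eigenvalue conditions, sparse Gaussian graph recovery and sparse Gaussian regression have superpolynomial gaps between statistical and computational sample sizes in the SQ and low-degree models. The cause is geometric. Cancellation among correlated variables lets sparse combinations be much closer to orthogonal than their sparsity suggests.

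Several questions remain. The two models do not capture every algorithm, as lattice methods show in other problems \citep{zswb}, so a reduction from a standard hardness assumption would be valuable. Our constants are enormous and $\gamma$ is tiny, so the results are asymptotic and do not predict the behavior of samplers on data of ordinary size. We do not exclude efficient algorithms that use $2^{O(d)}\log p$ observations. Finally, \cite{zyg} assume that the whole diagonal of $\Omega$ is known. The factor \eqref{qp} uses only $\omega_{pp}$, which is the same for all our alternatives, but the remaining diagonal entries would reveal $S_t$. We do not know whether graph recovery stays hard when they are given.

\section*{Appendix}

We use the notation of Section \ref{sec:con}. The definitions \eqref{par} and the bounds $(m/i)^i\le\binom mi\le(3m/i)^i$ give
\begin{equation}\label{sizes}
\begin{gathered}
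h^r=q^4,\qquad M\le q^{1/20},\qquad ga=h^{50L},\qquad h^{100L}\le h^j\le\nu\le h^{2j},\\
q^5\le T\le h^{3j}\le e^R\le k\le(3\ell+3)^R\le e^M .
\end{gathered}
\end{equation}
For the bound on $M$, note that $b=q^{40/r}\le q^{1/25}$ and $L\le q^{1/100}$. For the others, use $j=Lh^9$ and $3(\log h)/h\le1/\ell$.

\begin{lemma}\label{lem:sign}
If $\eta$ is a uniform sign vector and $Q$ is an orthogonal projection of rank $m$, then $\E\exp(\norm{Q\eta}^2/4)\le2^{m/2}$.
\end{lemma}

\begin{proof}
Let $\zeta$ be an independent standard Gaussian vector. The expectation equals $\E\exp(\ip{Q\zeta}{\eta}/\sqrt2)$. Since $\cosh t\le e^{t^2/2}$, this is at most $\E\exp(\norm{Q\zeta}^2/4)=2^{m/2}$.
\end{proof}

The next lemma says that $\tau(c)$ remains spread over many directions after conditioning on an exponentially unlikely event.

\begin{lemma}[Spreading]\label{lem:spread}
Let $E\subset\{\pm1\}^M$ have uniform measure at least $e^{-M/1000}$, and let $\mu$ be the uniform distribution on $E$. There is a decomposition $\tau(c)=\tau_1(c)+\tau_2(c)$, with $\tau_1(c)\perp\tau_2(c)$, such that
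\[
\E_\mu\norm{\tau_1}^2\le2q^{-2},\qquad\norm{\E_\mu\tau_2\tau_2^T}\le1/a.
\]
\end{lemma}

\begin{proof}
For each $l$, the matrix
\[
C_l=b^{-1}\E_\mu\big[c^{(l)}c^{(l)T}\mid c^{(1)},\dots,c^{(l-1)}\big]
\]
is positive semidefinite with trace one. Let $Q_l$ project onto its eigenspaces with eigenvalue greater than $b^{-1/2}$. Set $Q_l=0$ if the conditioning values have $\mu$-probability zero. Then $Q_l$ depends only on the earlier blocks and has rank at most $\sqrt b$.

For $J\subset\{1,\dots,L\}$, obtain $\tau_J(c)$ from $\tau(c)$ by replacing $c^{(l)}$ with $Q_lc^{(l)}$ for $l\in J$, and with $(I-Q_l)c^{(l)}$ for $l\notin J$. For each $c$ these vectors are orthogonal and sum to $\tau(c)$. Put
\[
\tau_1=\sum_{|J|\ge L/2}\tau_J,\qquad\tau_2=\sum_{|J|<L/2}\tau_J.
\]

Let $\chi_l=\norm{Q_lc^{(l)}}^2/b$. Under the uniform measure on the whole cube, Lemma \ref{lem:sign} applied block by block gives
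\[
\PP\Big(\sum_l\chi_l>L/100\Big)\le e^{-M/400}\,2^{L\sqrt b/2}\le e^{-M/500}.
\]
This event therefore has $\mu$-probability at most $e^{-M/1000}\le q^{-2}$. On its complement,
\[
\norm{\tau_1}^2=\sum_{|J|\ge L/2}\prod_{l\in J}\chi_l\prod_{l\notin J}(1-\chi_l)
\le50^{-L/2}\prod_l(1+49\chi_l)\le(e/50)^{L/2}\le q^{-2}.
\]
Since $\norm{\tau_1}\le1$ always, the first claim follows.

Given the earlier blocks, the second moment matrix of $b^{-1/2}Q_lc^{(l)}$ under $\mu$ is at most $I$. That of $b^{-1/2}(I-Q_l)c^{(l)}$ is at most $b^{-1/2}I$. Taking conditional expectations from the last block to the first shows that $\E_\mu\tau_J\tau_J^T\preceq b^{-(L-|J|)/2}I$. By the Cauchy--Schwarz inequality,
\[
\E_\mu\tau_2\tau_2^T\preceq2^L\sum_{|J|<L/2}\E_\mu\tau_J\tau_J^T\preceq4^Lb^{-L/4}I\preceq h^{-2L}I.\qedhere
\]
\end{proof}

\begin{lemma}[Near orthogonality]\label{lem:orth}
There is a set of $N=\lceil\exp\{T/(12q^2)\}\rceil$ arrays such that $0.9\le\norm{u(H)}^2\le1.11$ for each member, and $|\ip{u(H)}{u(H')}|\le4e^{-M/1000}$ for distinct members.
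\end{lemma}

\begin{proof}
\emph{Choice of the arrays.} Call $H$ good if $\norm{H_\sigma H_\sigma^T/\nu-I}\le1/(10b)$ for every $\sigma$. By Hoeffding's inequality for the off-diagonal entries, a uniform array fails to be good with probability at most $2ga^2\exp\{-\nu/(200a^2b^2)\}\le1/2$. Since $g^{-1}\sum_\sigma B_\sigma^TB_\sigma=aI$, a good array satisfies
\begin{equation}\label{iso}
\big|\norm{v_\tau(H)}^2-\norm\tau^2\big|\le\norm\tau^2/(10b)\quad\text{for all }\tau.
\end{equation}
Hence $\norm{u(H)}^2=\E_c\norm{v_{\tau(c)}(H)}^{2b}$ lies in $[0.9,1.11]$.

For two arrays put $\Gamma_\sigma=H_\sigma H_\sigma'^T/\nu$. Call them separated if
\begin{equation}\label{sep}
g^{-1}\sum_\sigma\norm{\Gamma_\sigma}_F^2\le2a/q^2 .
\end{equation}
Fix a good $H$. Let $Q$ be the projection on $\R^T$ that projects each row of $H'_\sigma$ onto the row space of $H_\sigma$. Its rank is at most $ga^2\le T/(20q^2)$, and $\sum_\sigma\norm{\Gamma_\sigma}_F^2\le2\norm{QH'}^2/\nu$. For uniform $H'$, Lemma \ref{lem:sign} shows that \eqref{sep} fails with probability at most
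\[
\PP(\norm{QH'}^2>T/q^2)\le\exp\{-T/(4q^2)+ga^2\}\le\exp\{-T/(5q^2)\}.
\]
Conditioning $H'$ to be good at most doubles this probability. Because $N^2\exp\{-T/(5q^2)\}<1$, there are $N$ good arrays that are pairwise separated.

\emph{Inner products.} Fix two of them and put $f(c)=\ip{v_{\tau(c)}(H)}{v_{\tau(c)}(H')}$. Take $E$, $\mu$, $\tau_1$, $\tau_2$ as in Lemma \ref{lem:spread}, and let $K=\E_\mu\tau_2\tau_2^T$. Then $\tr K\le1$ and $\norm K_F^2\le\norm K\tr K\le1/a$.

By four-wise independence, each off-diagonal entry of $B_\sigma KB_\sigma^T$ has mean square $\norm K_F^2$ over $\sigma$. Each diagonal entry has mean square at most $(\tr K)^2+2\norm K_F^2$. Thus
\[
g^{-1}\sum_\sigma\norm{B_\sigma KB_\sigma^T}_F^2\le a+(a^2+a)\norm K_F^2\le3a.
\]
Together with \eqref{sep} and the Cauchy--Schwarz inequality, this gives
\[
\big|\E_\mu\ip{v_{\tau_2}(H)}{v_{\tau_2}(H')}\big|
=\frac1{ga}\Big|\sum_\sigma\tr(\Gamma_\sigma B_\sigma KB_\sigma^T)\Big|\le\frac{\sqrt6}q.
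\]
The rest of $f$ is $\ip{v_{\tau_1}(H)}{v_\tau(H')}+\ip{v_{\tau_2}(H)}{v_{\tau_1}(H')}$. By \eqref{iso} its absolute value is at most $2.2\norm{\tau_1}$. Therefore $|\E_\mu f|\le(\sqrt6+2.2\sqrt2)/q<7/q$.

This holds for every $E$ of measure at least $e^{-M/1000}$. So each of the sets $\{f>7/q\}$ and $\{f<-7/q\}$ has measure less than $e^{-M/1000}$. Also $|f|^b\le1.11$ by \eqref{iso}. It follows that
\[
|\ip{u(H)}{u(H')}|=|\E_cf(c)^b|\le7^b2^{-M}+2.22\,e^{-M/1000}\le4e^{-M/1000}.\qedhere
\]
\end{proof}

\begin{lemma}[Sparse representation]\label{lem:rep}
There is a list of at most $\exp(T/q^{7/2})$ vectors, each of norm at most $e^{M^4}$, such that every $u(H)$ is the sum of the vectors in $k$ distinct positions of the list.
\end{lemma}

\begin{proof}
\emph{The summary.} Identify forms in $Y=(Y^{(1)},\dots,Y^{(L)})\in\R^M$ with their coefficient vectors in the monomial basis. Let $H_{\sigma z}$ be the form of degree $j$ given by row $z$ of $H_\sigma$. Let $\Phi_{\sigma z}(Y)$ be the inner product of row $z$ of $B_\sigma$ with $Y^{(1)}\otimes\cdots\otimes Y^{(L)}$, a form of degree $L$. Then
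\begin{equation}\label{vform}
v_{\tau(c)}(H)=(Tb^L)^{-1/2}\Big(\sum_z\Phi_{\sigma z}(c)H_{\sigma z}\Big)_{\sigma\le g}.
\end{equation}
For $s\in\R^M$ write $\partial_s=\sum_is_i\,\partial/\partial Y_i$. The summary $\xi_s(H)$ is the vector of all coefficients of the forms
\[
G_{\sigma z}=\partial_s^rH_{\sigma z},\qquad
F_{\sigma I}=\sum_z\Phi_{\sigma z}\,\partial^IH_{\sigma z},
\]
where $I$ ranges over multi-indices with $|I|<r$. Each coordinate of $\xi_s(H)$ is a polynomial of degree at most $r$ in $s$.

\emph{Decoding.} The commutator of $\partial_c$ with multiplication by $\Phi$ is multiplication by $\partial_c\Phi$. For a form $\Phi$ of degree $L$, the derivative $\partial_c^L\Phi$ is the constant $L!\,\Phi(c)$. Taking $L$ commutators therefore gives, for every polynomial $f$,
\begin{equation}\label{comm}
\Phi(c)f=\sum_{i=0}^L\frac{(-1)^i}{i!\,(L-i)!}\,\partial_c^{L-i}\big(\Phi\,\partial_c^if\big).
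\end{equation}
For $c\in\{\pm1\}^M$ and any vector $\xi=(G,F)$ with the shape of a summary, define
\[
\Psi_{\sigma i}=
\begin{cases}
\sum_{|I|=i}\frac{i!}{I!}\,c^IF_{\sigma I},&i<r,\\[3pt]
\sum_z\Phi_{\sigma z}\,\partial_c^{i-r}G_{\sigma z},&i\ge r,
\end{cases}
\qquad
\mathcal L_c\xi=(Tb^L)^{-1/2}\Big(\sum_{i=0}^L\frac{(-1)^i\partial_c^{L-i}\Psi_{\sigma i}}{i!\,(L-i)!}\Big)_{\sigma\le g}.
\]
The map $\mathcal L_c$ is linear and does not depend on $H$. If $\xi=\xi_c(H)$, then $\Psi_{\sigma i}=\sum_z\Phi_{\sigma z}\partial_c^iH_{\sigma z}$ for every $i$. By \eqref{vform} and \eqref{comm},
\begin{equation}\label{decode}
v_{\tau(c)}(H)=\mathcal L_c\,\xi_c(H).
\end{equation}

\emph{Interpolation.} Let $\mathcal S=\{s\in\mathbb Z_{\ge0}^M:\sum_is_i\le R\}$, which has $k$ elements. For $s\in\mathcal S$ put
\[
\lambda_s(c)=\binom{R-\sum_ic_i}{R-\sum_is_i}\prod_{i=1}^M\binom{c_i}{s_i}.
\]
These polynomials have degree $R$ and satisfy $\lambda_s(s')=1\{s=s'\}$ on $\mathcal S$. They thus form the Lagrange basis of the $k$-dimensional space of polynomials of degree at most $R$. The map $c\mapsto\xi_c(H)^{\otimes b}$ has degree at most $rb=R$, so
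\[
\xi_c(H)^{\otimes b}=\sum_{s\in\mathcal S}\lambda_s(c)\,\xi_s(H)^{\otimes b}.
\]
Apply $\mathcal L_c^{\otimes b}$ to both sides and use \eqref{decode}. We obtain
\[
u(H)=\sum_{s\in\mathcal S}w_{s,\xi_s(H)},\qquad
w_{s,\xi}=\big(c\mapsto\lambda_s(c)(\mathcal L_c\xi)^{\otimes b}\big).
\]
Our list is indexed by the pairs $(s,\xi)$ such that $s\in\mathcal S$ and $\xi=\xi_s(H)$ for some array $H$.

\emph{Length of the list.} We have $\nu_{i-1}/\nu_i=i/(M+i-1)\le1/h$ for $1\le i\le j$. So the forms $G_{\sigma z}$ have at most $ga\nu h^{-r}=T/q^4$ coefficients in total. For $i>j$ we have $\nu_i/\nu_{i-1}\le2h$. The number of multi-indices $I$ is at most
\[
\binom{M+r}r\le\{3(\ell b+1)\}^r\le b^{2r}=2^{80L}.
\]
So the forms $F_{\sigma I}$, whose degrees are at most $j+L$, have at most
\[
g\,2^{80L}(2h)^L\nu=T(2^{81}/h)^L\le T/q^4
\]
coefficients in total.

For $s\in\mathcal S$, every coordinate of $\xi_s(H)$ is an integer of absolute value at most $\max\{(jR)^r,ab^Lj^r\}\le M^{3L}$. It thus takes at most $e^{M^2}$ values. By \eqref{sizes}, the list has length at most
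\[
k\exp(2M^2T/q^4)\le\exp(3M^2T/q^4)\le\exp(T/q^{7/2}).
\]

\emph{Norms.} All forms above have degree at most $M$. For $c\in\{\pm1\}^M$, applying $\partial_c$ increases the $\ell_1$ norm of the coefficients by a factor of at most $M$. Multiplying by $\Phi_{\sigma z}$ increases it by a factor of at most $b^L$. Hence
\[
\norm{\mathcal L_c\xi}\le M^{2L}\norm\xi_1\le TM^{5L}\le e^{M^2}.
\]
Also $|\lambda_s(c)|\le8^M$, because $|\binom{\pm1}{s_i}|\le1$ and $|R-\sum_ic_i|\le2M$. Thus $\norm{w_{s,\xi}}\le8^Me^{bM^2}\le e^{M^4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
Let $P=\lceil\exp(T/q^{7/2})\rceil$. By \eqref{sizes}, $M^4\le\log P\le2T/q^{7/2}\le k/100$. Pad the list of Lemma \ref{lem:rep} with zero vectors to length $P$, and embed its span isometrically in $\R^P$. Take the sets $S_t$ that represent the vectors $u(H)$ of Lemma \ref{lem:orth}. Finally,
\[
\log N\ge T/(12q^2)\ge q^{3/2}(\log P)/24\ge100\,q\log P.\qedhere
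\]
\end{proof}

\begin{lemma}[Graphical embedding]\label{lem:embed}
For every $A\ge1$ there is $\gamma>0$ such that, for all large $d$, there are $p$ with $d^{5A}\le p\le e^d$, a vector $x\sim\mathcal N(0,\Sigma)$ in $\R^{p-1}$, a number $V_*\le p$, and $N\ge p^{6d^{2\gamma}}$ vectors $\theta_t^*$ with the following properties.
\begin{itemize}
\item[(i)] The $\theta_t^*$ are $d$-sparse with distinct nonempty supports, and their nonzero entries lie in $[0.9,1.1]$.
\item[(ii)] The variables $\psi_t=V_*^{-1/2}\theta_t^{*T}x$ have unit variance, and $|\E\psi_t\psi_{t'}|\le d^{-4A}$ for $t\neq t'$.
\item[(iii)] $\Sigma\succeq I/77$ and $\Sigma_{ii}\le p$ for all $i$.
\item[(iv)] Let $\Omega_t$ be the precision matrix of $(x,y)$ in \eqref{reg} with $\theta=\theta_t^*$. Let $\Omega_0$ be its precision matrix when $y\sim\mathcal N(0,V_*+1)$ is independent of $x$. All these matrices lie in $\mathcal G(p,d,1/15)$ and have condition number at most $p$.
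\end{itemize}
\end{lemma}

\begin{proof}
\emph{Parameters.} Choose $\ell\ge100$ with $\ell/\log(3\ell+3)\ge10^4A$, and put $\gamma=1/(2b)$. Let $r$ be the largest integer with $(3\ell+3)^{rb}\le d-3$. For large $d$ we have $r\ge1000$, $k+3\le d$, and
\[
\log d\le2rb\log(3\ell+3)\le M/(5000A).
\]
Hence $e^{-M/1000}\le d^{-5A}$ and $q=2^{M/b}\ge d^{2\gamma}$. Apply Theorem \ref{thm:geo}, and set $p=P^{15}$ and $V_*=P^8$. The bounds on $p$ and $N$ follow.

\emph{The circuit.} Let $\zeta_1,\dots,\zeta_P$ and all the noise terms below be independent standard normal variables. For $1\le m\le P$ define
\begin{align*}
U_{m,0}&=P^5\zeta_m,\qquad U_{m,i}=U_{m,i-1}+\varepsilon_{m,i}&&(1\le i\le2P),\\
W_{i,m}&=W_{i,m-1}+(2+w_{im}/P)\,U_{m,i}-2U_{m,P+i}+\varepsilon'_{i,m}&&(1\le i\le P).
\end{align*}
Here $w_{im}$ is coordinate $m$ of $w_i$, and $W_{i,0}=0$ is not a node. There are fewer than $4P^2$ nodes $U$ and $W$. Let $x$ consist of these nodes and enough independent standard normal variables to reach dimension $p-1$. Order them so that $x_i=W_{i,P}$ for $i\le P$.

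Solving the recursion shows that $W_{i,m}$ equals $P^4\sum_{m'\le m}w_{im'}\zeta_{m'}$ plus a term independent of $\zeta$ with variance at most $51P^2$. In particular, all nodes have variance at most $2P^{10}$. Since $k\le P$,
\[
P^{-4}\sum_{i\in S_t}x_i=\ip{u_t}{\zeta}+e_t,\qquad\Var e_t\le51P^{-4},
\]
with $(e_t)$ independent of $\zeta$. These sums have variances $\varsigma_t^2\in[0.9,1.2]$. Their pairwise correlations are at most $6e^{-M/1000}\le d^{-4A}$ in absolute value. Taking $\theta_t^*=\varsigma_t^{-1}1_{S_t}$ proves (i) and (ii).

\emph{The graphs.} The quadratic form of $\Omega_t$ is the sum of the squared standardized innovations of the equations above, of the padding variables, and of $y$. No pair of nodes appears together in two equations, so off-diagonal entries do not cancel. Every coefficient in the equations for $U_{m,i}$, $i\ge1$, and $W_{i,m}$ has absolute value in $[1,3]$. Therefore each nonzero off-diagonal entry has absolute value at least $1/1.2$, and each diagonal entry is at most $11$. This gives $\kappa\ge1/15$.

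The graph of $\Sigma^{-1}$ has maximum degree at most six. Hence $\norm{\Sigma^{-1}}\le77$, which completes (iii). Each $x_i$ with $i\le P$ has three neighbors in that graph, and the equation for $y$ adds a clique on $S_t\cup\{p\}$. So all degrees are at most $k+3\le d$.

Finally, $\norm{\Omega_t}\le11(k+4)\le P^2$. Bounding the covariance of the nodes $U,W,y$ by its trace gives $\norm{\Omega_t^{-1}}\le8P^{12}\le P^{13}$. The same bounds hold for $\Omega_0$, and (iv) follows.
\end{proof}

The next lemma combines the pairwise correlation argument of \cite{fgrvx} with a standard Hermite calculation; see \cite{kwb}.

\begin{lemma}\label{lem:lb}
Take $x$ and $\psi_t$ from Lemma \ref{lem:embed}, and let $0<V\le p$. Under $\PP_t$ let $y=\sqrt V\psi_t+\varepsilon$. Under $\PP_0$ let $y\sim\mathcal N(0,V+1)$ be independent of $x$. The following hold for large $d$.
\begin{itemize}
\item[(a)] There are valid oracles with tolerance $d^{-A}$ under which any deterministic algorithm with at most $p^{d^\gamma}$ queries returns the same output for all but $4p^{2+d^\gamma}$ indices $t$.
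\item[(b)] $\Adv(n,D)\le1/d$ whenever $n\le d^A$ and $D\le d^\gamma\log p$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varrho=V/(V+1)$, and let $\mathrm{He}_i$ be the orthonormal Hermite polynomials. Mehler's formula gives
\begin{equation}\label{mehler}
\Lambda_t:=\frac{d\PP_t}{d\PP_0}=\sum_{i\ge0}\varrho^{i/2}\,\mathrm{He}_i(\psi_t)\,\mathrm{He}_i\big(y/\sqrt{V+1}\big).
\end{equation}
Put $\rho_{tt'}=\varrho\,\E\psi_t\psi_{t'}$. Then $\E_0(\Lambda_t-1)(\Lambda_{t'}-1)=\rho_{tt'}/(1-\rho_{tt'})$. This equals $V$ if $t=t'$, and otherwise has absolute value at most $2d^{-4A}$.

(a) Let $\delta=d^{-A}$, and fix a query $\phi$. If $\mathcal B$ is the set of $t$ with $\E_t\phi-\E_0\phi>\delta$, then
\begin{equation}\label{count}
\delta^2|\mathcal B|^2\le\E_0\Big\{\sum_{t\in\mathcal B}(\Lambda_t-1)\Big\}^2\le V|\mathcal B|+\delta^2|\mathcal B|^2/2.
\end{equation}
Thus $|\mathcal B|\le2V/\delta^2\le2p^2$, and the same holds for $-\phi$. Let the oracle answer $\E_0\phi$ whenever this is valid, and $\E_t\phi$ otherwise. Consider the run in which every answer is $\E_0\phi$. Each of its queries excludes at most $4p^2$ indices. For all remaining indices the algorithm follows exactly this run.

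(b) Term $i$ of \eqref{mehler} lies in the Hermite space of degree $2i$ under $\PP_0$. For $n$ observations, the components of degree $2i$ of the likelihood ratios for $t$ and $t'$ therefore have inner product $\binom{n+i-1}{i}\rho_{tt'}^i$. The advantage is the norm of the projection of the averaged likelihood ratio onto degrees $1,\dots,D$. Separating $t\ne t'$ from $t=t'$ gives
\[
\Adv(n,D)^2=\frac1{N^2}\sum_{t,t'}\sum_{1\le i\le D/2}\binom{n+i-1}i\rho_{tt'}^i
\le(1-d^{-4A})^{-n}-1+\frac{(n+1)^{D/2}}N .
\]
For large $d$ we have $(1-d^{-4A})^{-n}-1\le2d^{-3A}$ and $(n+1)^{D/2}\le p^{Ad^\gamma\log d}\le p^{d^{2\gamma}}$. The right side is then at most $2d^{-3}+p^{-5}\le d^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Take $\theta_t=V_*^{-1/2}\theta_t^*$, and apply Lemma \ref{lem:lb} with $V=1$. This gives (b). For (a), condition on the algorithm's random choices. For $t\ne t'$ we have $\E(\psi_t-\psi_{t'})^2\ge2-2d^{-4A}>4/3$. So a fixed function $f$ has error at most $1/3$ for at most one index $t$. The probability of success is at most $(4p^{2+d^\gamma}+1)/N\le1/p$.
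\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dict}]
Repeat \eqref{count} with $f_i$ in place of $\phi$ and $\psi_t$ in place of $\Lambda_t-1$. It shows that $|\E f_i\psi_t|>d^{-A}$ for at most $4d^{2A}$ indices $t$. Discard these indices for every $i$, which removes a fraction at most $1/p$. For a remaining index, the assumed approximation gives
\[
\tfrac12\le\E\Big[\psi_t\sum_i\beta_if_i\Big]\le d^{-A}\sum_i|\beta_i|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ggm}]
Take the matrices of Lemma \ref{lem:embed}(iv). For $t\ge1$, the last column of $\Omega_t$ is $(-\theta_t^*,1)$, so node $p$ has neighborhood $S_t$. Apply Lemma \ref{lem:lb} with $V=V_*$. This gives (b). Since the sets $S_t$ are distinct, a fixed output is correct for at most one index. Part (a) then follows as in the proof of Theorem \ref{thm:reg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qp}]
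We use the prior mass argument of \cite{sl} and \cite{zyg}. Put $m=\lceil c_0\rceil+5$ and $\Delta=\theta-\theta_t^*$, and let $\mathbf e$ be the noise vector. The likelihood ratio is
\[
\Lambda(\theta)=\exp\{\mathbf e^T\mathbf X\Delta-\norm{\mathbf X\Delta}^2/2\}.
\]
For suitable constants $C_1$ and $C$, the following event $\mathcal E$ has probability tending to one. First, $\norm{\mathbf e}\le2\sqrt n$ and every column of $\mathbf X$ has norm at most $2\sqrt{np}$. Second, every $(m+1)d$-sparse vector $v$ satisfies
\[
\norm{\mathbf Xv}^2\ge n\,v^T\Sigma v/4\ge n\norm v^2/308,\qquad
|\mathbf e^T\mathbf Xv|\le C_1\sqrt{d\log p}\,\norm{\mathbf Xv}.
\]
Indeed, an $n\times s$ standard Gaussian matrix has smallest singular value below $\sqrt n-\sqrt s-z$ with probability at most $e^{-z^2/2}$ \citep{ds}. Apply this after whitening each of the at most $p^{(m+1)d}$ supports. The other inequalities follow from Lemma \ref{lem:embed}(iii), chi-square tail bounds and the same union bound.

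On $\mathcal E$, any $w$ with $\norm w_\infty\le p^{-3}$ has $\norm{\mathbf Xw}\le2/p$ and $|\mathbf e^T\mathbf Xw|\le1$. So $\Lambda\ge e^{-2}$ on the cube $\{\norm\Delta_\infty\le p^{-3}\}$. By \eqref{prior}, this cube has prior mass at least $(1-p^{-2})^pp^{-(c_0+3)d}$. Hence $\int\Lambda\,d\pi\ge p^{-(c_0+4)d}$ on $\mathcal E$.

Let $\mathcal D$ be the set of $\theta$ with more than $md$ coordinates exceeding $p^{-3}$ in absolute value. Its prior mass is at most $p^{md}p^{-2md}=p^{-md}$. Since $\E_t\Lambda(\theta)=1$,
\[
\E_t\big[1_{\mathcal E}\,\Pi(\mathcal D\mid\mathbf X,\mathbf y)\big]\le p^{(c_0+4)d-md}\le p^{-d}.
\]

Outside $\mathcal D$, write $\Delta=v+w$, where $v$ is $(m+1)d$-sparse and $\norm w_\infty\le p^{-3}$. Suppose that $\norm\Delta>C\sqrt{d\log p/n}$. Then $\norm v\ge\norm\Delta/2$, so $\norm{\mathbf Xv}\ge C\sqrt{d\log p}/36$ on $\mathcal E$. For large $C$,
\[
\log\Lambda\le C_1\sqrt{d\log p}\,\norm{\mathbf Xv}+1-(\norm{\mathbf Xv}-1)^2/2\le-md\log p.
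\]
These values of $\theta$ thus have posterior mass at most $p^{-d}$ on $\mathcal E$, which proves contraction. If $n\ge5C^2d\log p$, the contraction radius is below $0.45$. The nonzero entries of $\theta_t^*$ are at least $0.9$, so thresholding recovers $S_t$.
\end{proof}

\end{document}
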